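# Deciphering Raw Data from Unknown Writers: The Rank Criterion Is Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuro-symbolic systems learn to read raw symbols from sequences, such as handwritten equations, that agree with a knowledge base. Tao et al. (2024) showed that the labels can be recovered when a matrix relating labels to their locations has full row rank. Their method cuts each sequence into single instances. We ask what is lost in the cut when each sequence comes from one writer, drawn from an unknown population.

In this setting the rank criterion is necessary as well as sufficient. If it fails for a task with $c$ classes and sequences of length at most $m$, then every learner has excess balanced error above $1/(2cm)$ on some population of $\lceil m/2\rceil$ writers, whatever the sample size. The number of writers is optimal, and the error bound is optimal up to a constant factor. Moreover, every differentiable loss that is always minimised by the true posterior has the same risk as a location-based loss. Finally, for handwritten addition in base $b$, the rank is $\min(b+2,7)$ for every $m\ge7$. In decimal, two single writers generate the same data at all lengths and force an excess error of $1/16$.

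## Introduction

A central promise of neuro-symbolic learning is that knowledge can replace labels. Abductive learning (Zhou 2019; Dai et al. 2019) and probabilistic methods (Manhaeve et al. 2018; Xu et al. 2018) train a perception model from unlabelled sequences by requiring its predictions to agree with a knowledge base.

Several criteria say when this works. Tao et al. (2024) keep only three things about each instance: its raw form, its location, and the target concept of its sequence. They prove that these *location signals* determine the class posterior if a probability matrix has full row rank. Wang, Tsamoura, and Roth (2023) and He and Li (2025) use whole sequences, and characterise learnability when a perfect classifier exists. Their conditions hold for some rank-deficient knowledge bases, such as the parity of three bits. Rank deficiency therefore looks like a limitation of one method.

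However, two features of real handwriting matter here. Classes overlap, since one person's 1 is another person's 7. The symbols of an equation also share a writer, so they are dependent even given their labels. A correlation between two symbols can then come either from the knowledge base or from the writer. This raises a question: *when the writers are unknown, can whole sequences decipher any task that location signals cannot?*

**Contributions.** We show that they cannot.

1. For any sufficiently varied population of writers, every small change that the location signals miss can also be hidden from whole sequences (Theorem 1).
2. Every rank-deficient task has an error floor of order at least $1/(cm)$, already with $\lceil m/2\rceil$ writers (Theorem 2). Neither quantity can be improved in general (Theorem 3).
3. Every differentiable proper loss has the risk of a location-based loss (Theorem 4). The semantic loss can give wrong labels even when the rank criterion holds.
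4. We determine the rank for handwritten equation decipherment in every base (Theorem 5). The threshold at base 5, observed experimentally by Tao et al., is a worst-case limit for all learners.

## Preliminaries

**Neuro-Symbolic Learning.** The label space is $[c]=\{0,\ldots,c-1\}$ with $c\ge2$. The input space $\mathcal X$ is a finite set whose elements we call *glyphs*. A knowledge base $B$ has a finite set of target concepts. Each concept $t$ has a length $m_t\le m$ and a candidate set $\mathcal S(t)=\{Y\in[c]^{m_t}: B\cup Y\models t\}$.

A *task* is a known distribution $p(Y,\tau)$ with $Y\in\mathcal S(\tau)$, under which every class and every concept occurs. The *uniform assumption* says that $Y$ is uniform on $\mathcal S(\tau)$ given $\tau$. We use it only for specific tasks. Define

$$A_{j,(t,k)}=p(\tau=t,\ y_k=j).$$

Normalising the rows of $A$ gives the probability matrix $\widetilde Q$ of Tao et al. Their *rank criterion* says that $\widetilde Q$, equivalently $A$, has rank $c$. The class prior $\pi$ is proportional to the row sums of $A$.

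**Writers.** We use the hidden-style model of handwriting recognition (Sarkar and Nagy 2005). A *writer* is a matrix $\mu$ whose row $\mu_j$ is a distribution on $\mathcal X$, describing how class $j$ is written. A *population* $\Pi$ is a distribution over writers.

For each sequence, a writer is drawn from $\Pi$ independently of $(Y,\tau)$ and writes each label independently. The learner sees independent copies of $(X,\tau)$, with law

$$p_\Pi(X,t)=\mathbb E_{\mu\sim\Pi}\,P_{X,t}(\mu),\qquad P_{X,t}(\mu)=\sum_Y p(Y,t)\prod_{k}\mu_{y_k}(x_k).\tag{1}$$

A single writer gives the usual model of conditionally independent instances.

Let $\bar\mu=\mathbb E_\Pi\,\mu$ be the *average writer*. The location signals are the probabilities

$$p_\Pi(x_k=x,\ \tau=t)=\sum_j A_{j,(t,k)}\,\bar\mu_j(x).\tag{2}$$

The class posterior of a glyph is $\eta_j(x)\propto\pi_j\bar\mu_j(x)$. We evaluate a classifier $f:\mathcal X\to[c]$ by its balanced error

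$$\operatorname{err}(f)=1-\frac1c\sum_{x}\bar\mu_{f(x)}(x).\tag{3}$$

The minimum of (3) is the *Bayes error*, and the *excess error* of $f$ is measured from it. Learners may be randomised and have unlimited computing power.

**Example 1.** Let $Y$ consist of three uniform bits, and let the concept be their parity $\sigma=(-1)^{y_0+y_1+y_2}$. This is the rank-deficient DNF in the appendix of Tao et al. Take $\mathcal X=\{\pm1\}$, and let the writer with parameter $z\in[-1,1]$ write bit $y$ as $(-1)^y$ with probability $(1+z)/2$. Then

$$p_\Pi(X,\sigma)=\tfrac1{16}\bigl(1+\sigma x_0x_1x_2\,\mathbb E z^3\bigr).$$

For a single writer the data determine $z^3$, and hence $z$.

Now let $z=1/2$ with probability $8/9$ and $z=-1$ otherwise. Then $\mathbb Ez^3=0$ and $\mathbb Ez=1/3$. Replacing $z$ by $-z$ leaves the data unchanged and reverses the best reading of both glyphs. The Bayes error is $1/3$ in both populations, but every learner has error $1/2$ on average over the two.

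## Theoretical Analysis

We first show that Example 1 reflects a property of every rank-deficient task. We then measure the resulting error and describe the losses that remain valid.

### Invisible Directions

Call a matrix $U\in\mathbb R^{c\times\mathcal X}$ *invisible* if its rows sum to zero and $A^\top U=0$. By (2), two populations have the same location signals exactly when their average writers differ by an invisible matrix. When $|\mathcal X|\ge2$, a nonzero invisible matrix exists exactly when the rank criterion fails.

Call a writer *blank* if all its rows are equal.

**Lemma 1.** *If $\beta$ is blank and $U$ is invisible, then $P_{X,t}(\beta+zU)$ is a polynomial in $z$ of degree at most $m$ with no linear term.*

The proof is in Appendix A.1. Along such a line of writers, the data depend only on $\mathbb Ez^2,\ldots,\mathbb Ez^m$, while the classifier depends on $\mathbb Ez$. For one writer these moments are tied together. For a population they can move separately.

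Call a population *rich* if the only polynomial function of degree at most $m$ on the set of writers that vanishes almost surely is the zero function. This holds whenever the support contains a nonempty open set of writers, however small and however legible.

**Theorem 1.** *Let $\Pi$ be rich. For every sufficiently small invisible $U$, some reweighting of $\Pi$ has the same law of $(X,\tau)$ and has average writer $\bar\mu+U$.*

The proof is in Appendix A.2. Thus, near the truth, whole sequences and location signals are compatible with exactly the same average writers. Whole sequences may still exclude distant alternatives or reduce variance.

### Error Floor

Let $r=\lceil m/2\rceil$, and let $N=2r-1$ be the largest odd integer not exceeding $m$. If the rank criterion fails, choose $v$ with $A^\top v=0$ and $\max_j|v_j|=1$, and put $\omega=\max_jv_j-\min_jv_j$. Since $\sum_j\pi_jv_j=0$, we have $1<\omega\le2$.

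**Theorem 2.** *Suppose the rank criterion fails. There are two populations of $r$ writers each, on two glyphs, that have the same law of $(X,\tau)$. For every learner and every sample size, the expected excess error on one of them is at least*

$$\frac{\omega}{2cN}>\frac1{2cm}.$$

*For every $\delta\in(0,1)$, one more writer and $c$ more glyphs give such a pair with Bayes error at most $\delta$ and lower bound $\delta\omega/(2cN)$.*

**Corollary 1.** *For every task, the following are equivalent.*

1. *The rank criterion holds.*
2. *On every input space, the law of $(X,\tau)$ determines the posterior.*
3. *On every input space, some learner has expected excess error tending to zero for every population.*

*The equivalence remains true when populations are limited to $\lceil m/2\rceil$ writers.*

Both proofs are in Appendix A.3, which also gives an $\Omega(1/m)$ floor for arbitrary fixed class weights.

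**Remark.** Firstly, for $m\le2$ one writer suffices, so the criterion is then necessary in the usual independent model too. Secondly, arbitrarily small Bayes error already rules out consistency for rank-deficient tasks that are learnable with perfect classifiers. Thirdly, knowing which sequences share a writer does not restore consistency. A page of $K$ sequences with independent labels and a common writer is one sequence of length at most $Km$. Its matrix has columns proportional to those of $A$, so the floor exceeds $1/(2cKm)$.

To show that these bounds are sharp, define the task $\mathtt{Parity}_{m,c}$ for $m\ge2$. It has one concept for each length $l\in\{2,\ldots,m\}$ and each parity of an $l$-bit string. It also has one concept of length one for each class $j\ge2$, which names that class. Concepts are equally likely and the uniform assumption holds. Here $v=(1,-1,0,\ldots,0)$, so Theorem 2 gives a floor of $1/(cN)$.

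**Theorem 3.** *The rank-deficient task $\mathtt{Parity}_{m,c}$ has the following properties.*

*(a) Among populations of fewer than $\lceil m/2\rceil$ writers, the law of $(X,\tau)$ determines $\bar\mu$.*

*(b) For every finite set $\mathcal F$ of classifiers, some learner using $n$ sequences satisfies, for every population,*

$$\mathbb E\operatorname{err}(\hat f)\le\min_{f\in\mathcal F}\operatorname{err}(f)+\frac{2}{cN}+C_{m,c}\sqrt{\frac{\log(2|\mathcal F|)}{n}}.$$

The proof is in Appendix A.4. Taking $\mathcal F$ to be all classifiers shows that the minimax excess error of this task with unlimited data lies between $1/(cN)$ and $2/(cN)$.

### Proper Losses

Tao et al. bound their location-based risk from above by the objective of random abduction, up to a constant. We now show that every objective that is always minimised by the posterior *equals* a location-based risk.

Let $\Delta^\circ$ be the set of strictly positive distributions on $[c]$. A *loss* consists of differentiable functions $L_t:(\Delta^\circ)^{m_t}\to\mathbb R$, which may depend on the task. The risk of a predictor $g:\mathcal X\to\Delta^\circ$ is

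$$\mathcal R_L(g)=\mathbb E\,L_\tau\bigl(g(x_0),\ldots,g(x_{m_\tau-1})\bigr).$$

The loss is *proper* if $\eta$ minimises $\mathcal R_L$ for every input space and every population with $\bar\mu>0$. By (2), the loss $-\sum_k\log(\widetilde Q^\top u_k)_{(t,k)}$ behind the TL-Risk of Tao et al. is proper.

**Theorem 4.** *Let $L$ be a proper loss for any task. Define*

$$\ell_{t,k}(u)=L_t(\pi,\ldots,\pi,u,\pi,\ldots,\pi)-L_t(\pi,\ldots,\pi),$$

*where $u$ occupies location $k$. Then, for every population and every predictor $g$,*

$$\mathcal R_L(g)=\mathbb E\sum_k\ell_{\tau,k}\bigl(g(x_k)\bigr)+C,\qquad C=\mathbb E\,L_\tau(\pi,\ldots,\pi).$$

The proof is in Appendix A.5. Interactions between instances therefore contribute nothing to the risk of a proper loss.

Unknown writers are essential to this conclusion. With a single writer and i.i.d. labels, the semantic loss (Xu et al. 2018) is the negative conditional log-likelihood, so it is minimised by $\eta$. Two writers can break it.

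**Example 2.** The $\mathtt{Conjunction}$ task reveals $y_0\wedge y_1$ for two uniform bits and satisfies the rank criterion. One writer, of probability $5/9$, writes 1 as the glyph $\mathsf a$ and 0 as $\mathsf p$. The other writes 0 as $\mathsf a$ and 1 as $\mathsf q$. Each is perfectly legible alone.

Here $\eta_1(\mathsf a)=5/9$, and the TL-Risk recovers this value. Every minimiser of the semantic loss gives $\mathsf a$ probability below $1/2$ of being a 1, and so chooses the wrong label (Appendix A.6).

## Benchmark Tasks

We apply the analysis to the benchmarks of Tao et al. All statements are exact, and we run no experiments.

**Results on Full-Rank Tasks.** Tao et al. verified the criterion for $\mathtt{ConjEq}$, $\mathtt{Conjunction}$ and $\mathtt{Addition}$. By Corollary 1, these tasks remain learnable with unknown writers.

**Results on $\mathtt{HED}$.** In handwritten equation decipherment, a sequence is a correct equation $n_1+n_2=n_3$ between non-negative integers, written in base $b$ without leading zeros. The $c=b+2$ classes are the digits, "+" and "=". The concept is the length of the equation. Let $\mathtt{HED}_{b,m}$ give any positive probabilities to the lengths $5,\ldots,m$, under the uniform assumption.

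Tao et al. computed rank 4 in base 2 and rank 7 in base 10, and observed that accuracy drops above base 5. Longer equations add columns to $A$, so one might expect them to raise the rank. They never do.

**Theorem 5.** *Let $b\ge2$ and $m\ge7$.*

*(a) The probability matrix of $\mathtt{HED}_{b,m}$ has rank $\min(b+2,7)$. Hence the task is learnable with unknown writers if and only if $b\le5$.*

*(b) If $b\ge9$, there are two single writers that generate the same data at every length. Every learner has expected excess error at least $3/(4(b+2))$ on one of them.*

The proof is in Appendix A.7. In decimal the floor is $1/16$, even with independent instances and equations of any length. The writers are explicit and use two glyphs. The first writer uses the first glyph with probability $3/4$ for the digits 3 and 5, never for 4, and with probability $1/2$ for every other symbol. The second writer exchanges the two glyphs.

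This ambiguity is not a relabelling of the classes. Any relabelling that preserves correct equations fixes "+" and "=" by their positions, and fixes 0 because $0+0=0$. It fixes 1, the leading digit of every sum in an equation of length six, and then fixes each remaining digit by adding 1. Huang et al. (2021) learned the decimal task by assuming a similarity structure on the inputs. Part (b) shows that some assumption on the inputs is unavoidable.

## Related Work

**Neuro-Symbolic Learning.** The location signals, the rank criterion and its sufficiency are due to Tao et al. (2024). Wang, Tsamoura, and Roth (2023) characterise realisable learning from i.i.d. instances. He and Li (2025) characterise learnability with deterministic labels, over a restricted hypothesis space, by uniqueness of the solution to a constraint satisfaction problem. Reasoning shortcuts (Marconato et al. 2023; Takemura, Inoue, and Nishino 2026) are unintended label assignments that satisfy the knowledge base. Our obstructions need overlapping classes, and they occur even when no such relabelling exists. Van Krieken et al. (2024) study independence as a restriction on the perception model, whereas we study its failure in the data.

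**Weakly Supervised Learning.** The TL-Risk is a form of forward loss correction (Patrini et al. 2017). Zhang et al. (2020) analyse maximum likelihood from aggregate labels under independence, and note that their theory may fail for data collected group by group. For label proportions, Scott and Zhang (2020) allow dependence within bags, and Ma et al. (2026) use higher-order moments. We know of no earlier converse to the rank criterion that covers all knowledge bases and all learners.

**Mixtures and Moments.** Mixtures of $r$ distributions are identifiable from groups of $2r-1$ exchangeable samples, and not from fewer (Rabani, Schulman, and Swamy 2014; Vandermeulen and Scott 2019). Tian, Kong, and Valiant (2017) obtain a $1/m$ rate for a population of coins tossed $m$ times each. In those problems the low moments are observed and the high moments are missing. Here the knowledge base hides the first moment.

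We borrow the duality between moment matching and polynomial approximation from Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). The extremal polynomial is the classical one for Bernstein's inequality. The first-order argument for Theorem 4 follows the theory of eliciting means (Savage 1971).

## Conclusion

When sequences come from unknown writers, the rank criterion decides exactly which tasks can be deciphered, and location-based risks are the only proper ones. Rank deficiency costs at least order $1/(cm)$ in error, and for decimal addition the cost does not vanish with length. These are worst-case results, and they assume that the label distribution is known. It remains open whether the floor for $\mathtt{HED}$ tends to zero with length in bases 6, 7 and 8, and which structural assumptions on writers remove it.

## References

Cai, T. T.; and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2).

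Dai, W.-Z.; Xu, Q.; Yu, Y.; and Zhou, Z.-H. 2019. Bridging machine learning and logical reasoning by abductive learning. In *NeurIPS*.

He, H.-Y.; and Li, M. 2025. A learnability analysis on neuro-symbolic learning. arXiv:2503.16797.

Huang, Y.-X.; Dai, W.-Z.; Cai, L.-W.; Muggleton, S. H.; and Jiang, Y. 2021. Fast abductive learning by similarity-based consistency optimization. In *NeurIPS*.

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Ma, T.; Wang, W.; Zhang, Y.; Wu, D.-D.; Ishida, T.; Niu, G.; and Sugiyama, M. 2026. Rethinking learning from label proportions via moment matching. arXiv:2610.21262.

Manhaeve, R.; Dumančić, S.; Kimmig, A.; Demeester, T.; and De Raedt, L. 2018. DeepProbLog: Neural probabilistic logic programming. In *NeurIPS*.

Marconato, E.; Teso, S.; Vergari, A.; and Passerini, A. 2023. Not all neuro-symbolic concepts are created equal: Analysis and mitigation of reasoning shortcuts. In *NeurIPS*.

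Patrini, G.; Rozza, A.; Menon, A. K.; Nock, R.; and Qu, L. 2017. Making deep neural networks robust to label noise: A loss correction approach. In *CVPR*.

Rabani, Y.; Schulman, L. J.; and Swamy, C. 2014. Learning mixtures of arbitrary distributions over large discrete domains. In *ITCS*.

Sarkar, P.; and Nagy, G. 2005. Style consistent classification of isogenous patterns. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27(1).

Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336).

Scott, C.; and Zhang, J. 2020. Learning from label proportions: A mutual contamination framework. In *NeurIPS*.

Takemura, A.; Inoue, K.; and Nishino, M. 2026. Constraint-based analysis of reasoning shortcuts in neurosymbolic learning. arXiv:2604.23377.

Tao, L.; Huang, Y.-X.; Dai, W.-Z.; and Jiang, Y. 2024. Deciphering raw data in neuro-symbolic learning with provable guarantees. In *AAAI*. arXiv:2308.10487.

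Tian, K.; Kong, W.; and Valiant, G. 2017. Learning populations of parameters. In *NeurIPS*.

van Krieken, E.; Minervini, P.; Ponti, E. M.; and Vergari, A. 2024. On the independence assumption in neurosymbolic learning. In *ICML*.

Vandermeulen, R. A.; and Scott, C. 2019. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47(5).

Wang, K.; Tsamoura, E.; and Roth, D. 2023. On learning latent models with multi-instance weak supervision. In *NeurIPS*.

Xu, J.; Zhang, Z.; Friedman, T.; Liang, Y.; and Van den Broeck, G. 2018. A semantic loss function for deep learning with symbolic knowledge. In *ICML*.

Zhang, Y.; Charoenphakdee, N.; Wu, Z.; and Sugiyama, M. 2020. Learning from aggregate observations. In *NeurIPS*.

Zhou, Z.-H. 2019. Abductive learning: Towards bridging machine learning and logical reasoning. *Science China Information Sciences*, 62(7).

---

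# Supplementary Material

## A. Proofs

### A.1 Proof of Lemma 1

Write $\beta(x)$ for the common row of $\beta$. By (1),

$$P_{X,t}(\beta+zU)=\sum_Yp(Y,t)\prod_k\bigl(\beta(x_k)+zU_{y_k}(x_k)\bigr).$$

The degree is at most $m_t$. The coefficient of $z$ is

$$\sum_k\Bigl(\prod_{l\ne k}\beta(x_l)\Bigr)\sum_jA_{j,(t,k)}U_j(x_k),$$

which vanishes because $A^\top U=0$. ∎

### A.2 Proof of Theorem 1

Let $V$ be the space of polynomial functions of degree at most $m$ on the set of writers. By richness, $\langle h,h'\rangle=\mathbb E_\Pi[hh']$ is an inner product on $V$. Fix a strictly positive blank writer $\beta$. For each invisible $U$, there is a unique $q_U\in V$ such that

$$\mathbb E_\Pi[q_Uh]=\frac{d}{dz}h(\beta+zU)\Big|_{z=0}\quad\text{for all }h\in V.$$

The map $U\mapsto q_U$ is linear and the set of writers is compact. Hence $|q_U|\le1/2$ everywhere when $U$ is small.

Set $d\Pi'=(1+q_U)\,d\Pi$. Taking $h=1$ shows that $\Pi'$ is a probability distribution. Taking $h=P_{X,t}$ and applying Lemma 1 gives $p_{\Pi'}=p_\Pi$. Taking $h(\mu)=\mu_j(x)$ shows that the average writer of $\Pi'$ is $\bar\mu+U$. ∎

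### A.3 Proofs of Theorem 2 and Corollary 1

**Matching moments.** For $0\le i\le N$, let $z_i=\cos(i\pi/N)$, where in this paragraph $\pi$ is the usual constant. These numbers are nonzero because $N$ is odd. Put $\lambda_0=\lambda_N=1/2$ and $\lambda_i=1$ otherwise. Then

$$\sum_{i=0}^N(-1)^i\lambda_iz_i^e=0\qquad(0\le e\le N-1).\tag{4}$$

Indeed, twice the left side equals $\sum_{i=0}^{2N-1}(-1)^i\cos^e(i\pi/N)$. With $\zeta=\exp(\pi\sqrt{-1}/N)$, this is a linear combination of the sums $\sum_{i=0}^{2N-1}\zeta^{i(N+h)}$ for $|h|\le e$. Each vanishes because $0<N+h<2N$.

Let $D$ be the distribution on the points $z_i$ with $i$ even, with weights proportional to $\lambda_i/z_i^2$. Define $D'$ in the same way for odd $i$. Each has $r$ atoms. The map $i\mapsto N-i$ shows that their normalising constants agree and that $D'$ is the image of $D$ under $z\mapsto-z$. By (4), their moments of orders $2,\ldots,N+1$ agree, and $N+1\ge m$.

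The Chebyshev polynomial $T_N$ satisfies $T_N(z_i)=(-1)^i$ and has linear coefficient $\pm N$. Therefore

$$2=\mathbb E_DT_N-\mathbb E_{D'}T_N=\pm N(\mathbb E_Dz-\mathbb E_{D'}z).$$

The two means are opposite, so they are $1/N$ and $-1/N$ in some order.

**The populations.** On $\mathcal X=\{\pm1\}$, define the writers

$$\mu^z_j(x)=\tfrac12(1+zv_jx),\qquad z\in[-1,1].\tag{5}$$

They have the form $\beta+zU$ with $\beta$ blank and $U$ invisible. By Lemma 1, drawing $z$ from $D$ or from $D'$ gives the same law of $(X,\tau)$.

If $z$ has mean $\bar z$, then (3) gives

$$1-\operatorname{err}(f)=\frac1c+\frac{\bar z}{2c}\bigl(v_{f(1)}-v_{f(-1)}\bigr).\tag{6}$$

The maximum over $f$ is $1/c+|\bar z|\omega/(2c)$. For any fixed $f$, the average of (6) over two populations with opposite means is $1/c$. The output of a learner has the same distribution under both populations. Its expected excess errors therefore average to $|\bar z|\omega/(2c)=\omega/(2cN)$.

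**Small Bayes error.** Mix each population, with weight $\delta$, with one new writer of weight $1-\delta$ who writes each class $j$ as a private new glyph. The two data laws still agree. The Bayes error is at most $\delta$, and the contribution (6) of the old glyphs is multiplied by $\delta$. This proves Theorem 2.

**Other class weights.** Suppose class $j$ has test weight $w_j>0$ in place of $1/c$. Choose $\delta<1$ with $0<\delta\le w_{\min}/w_{\max}$. Let the new writer use each old glyph with probability $o_j/2$ and the private glyph otherwise, where

$$o_j=\frac{\delta\,(w_{\max}/w_j-1)}{1-\delta}\in[0,1].$$

Then $w_j\bar\mu_j(x)=\frac\delta2(w_{\max}+\bar zw_jv_jx)$ for $x=\pm1$. The same averaging argument gives a floor of

$$\frac{\delta}{2N}\Bigl(\max_jw_jv_j-\min_jw_jv_j\Bigr)\ge\frac{\delta w_{\min}\omega}{2N}.$$

**Corollary 1.** If $A$ has rank $c$, then (2) expresses $\bar\mu$ as a linear function of observable probabilities. This gives statement 2. Substituting empirical frequencies and taking the most likely class for each glyph in (3) gives statement 3.

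If the rank is smaller, Theorem 2 refutes statement 3 with $r$ writers. Its two populations have the same glyph frequencies and different average writers, so their posteriors differ. This refutes statement 2. ∎

### A.4 Proof of Theorem 3

For $\varphi:\mathcal X\to[-1,1]$ and a writer $\mu$, put

$$z=\tfrac12\sum_x\varphi(x)\bigl(\mu_0(x)-\mu_1(x)\bigr)\in[-1,1].$$

Given a length $l\ge2$, the bits are independent and uniform, and the concept reveals $\sigma=\prod_k(-1)^{y_k}$. Conditioning on the writer gives

$$\mathbb E\Bigl[\sigma\prod_k\varphi(x_k)\Bigm|\text{length }l\Bigr]=\mathbb E_\Pi z^l\qquad(2\le l\le m).\tag{7}$$

The location signals directly give $\nu=(\bar\mu_0+\bar\mu_1)/2$ and $\bar\mu_j$ for $j\ge2$.

**(a)** Take two populations of at most $r-1$ writers with the same data law. Let $Z$ be the set of nonzero values that $z$ takes in either. Then $|Z|\le2r-2\le m-1$.

The polynomial $z\prod_{a\in Z}(z-a)$ has degree at most $m$, has a nonzero linear coefficient, and has mean zero under both populations. By (7), the moments of orders $2,\ldots,m$ agree. Hence the first moments agree too. Letting $\varphi$ range over the indicators of glyphs shows that $\bar\mu_0-\bar\mu_1$ is the same in both populations, and so is $\bar\mu$.

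**(b)** For a classifier $f$, take $\varphi=\mathbf 1_{f=0}-\mathbf 1_{f=1}$. Then

$$c\,(1-\operatorname{err}(f))=\sum_{j\ge2}\bar\mu_j(f=j)+\nu(f\in\{0,1\})+\mathbb E_\Pi z.$$

Replace $z$ in the last term by $z-T_N(z)/T_N'(0)$. This changes its value by at most $1/N$. The replacement is a linear combination of $z^3,z^5,\ldots,z^N$, and is zero when $N=1$.

By (7), every term is now a conditional expectation of an observable quantity, given an event of known positive probability. Hence there is a statistic $\Psi_f(X,\tau)$, bounded in terms of $m$ and $c$ alone, such that

$$\bigl|\mathbb E\Psi_f-\operatorname{err}(f)\bigr|\le\frac1{cN}\quad\text{for every population.}$$

Let $\hat f$ minimise the sample mean $\widehat\Psi_f$ over $\mathcal F$. Then

$$\operatorname{err}(\hat f)\le\min_{f\in\mathcal F}\operatorname{err}(f)+\frac2{cN}+2\max_{f\in\mathcal F}\bigl|\widehat\Psi_f-\mathbb E\Psi_f\bigr|.$$

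Hoeffding's inequality and a union bound give the stated bound on the expectation of the last term. ∎

### A.5 Proof of Theorem 4

Fix $\mathcal X$ and $g$. Add new glyphs $\circ,*_0,\ldots,*_{c-1}$. For $s$ in a small open interval containing $[0,1]$, define a predictor on the enlarged space by

$$g_s(x)=\pi+s\,(g(x)-\pi)\ \ (x\in\mathcal X),\qquad g_s(\circ)=\pi,\qquad g_s(*_j)=\tfrac12(\pi+e_j),$$

where $e_j$ is the $j$-th unit vector. Let $\rho(\mu,s)$ be the risk of $g_s$ under the single writer $\mu$. It is a polynomial in $\mu$ whose coefficients are differentiable in $s$.

**Each $g_s$ is a posterior.** The point $\pi$ lies in the relative interior of the simplex with vertices $g_s(*_j)$. Giving the other glyphs small positive masses therefore yields a strictly positive distribution $\nu$ with $\sum_x\nu(x)g_s(x)=\pi$. Then $\mu^*_j(x)=\nu(x)g_s(x)_j/\pi_j$ is a strictly positive writer with posterior $g_s$.

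**The derivative is affine in the writer.** Fix $s\in[0,1]$ and put $F(\mu)=\partial_s\rho(\mu,s)$. By properness, $\mathbb E_\Pi F=0$ for every population with average writer $\mu^*$.

Let $U$ have zero row sums, and let $\alpha,\gamma>0$ be small. Apply this identity to the writers $\mu^*+\alpha U$ and $\mu^*-\gamma U$, with weights proportional to $\gamma$ and $\alpha$. We obtain

$$\frac{F(\mu^*+\alpha U)}{\alpha}=-\frac{F(\mu^*-\gamma U)}{\gamma}.$$

The right side does not depend on $\alpha$, so the polynomial $\alpha\mapsto F(\mu^*+\alpha U)$ is linear. This holds for every $U$, and hence $F$ is affine on the set of writers.

**Integrating.** Use the entries $\mu_j(x)$ with $x\ne\circ$ as free coordinates. We have shown that each coefficient of $\rho(\cdot,s)$ of degree at least two has derivative zero on $[0,1]$. Thus $\rho(\cdot,1)-\rho(\cdot,0)$ is affine.

Restrict to writers that never use the glyphs $*_j$. For these, $\rho(\mu,0)=C$. So $\rho(\mu,1)$ is affine and equals the sum of its terms of degree at most one. Expand the product in (1) using

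$$\mu_j=\delta_\circ+\sum_{x\in\mathcal X}\mu_j(x)(\delta_x-\delta_\circ),$$

where $\delta_x$ is the point mass at $x$. The terms of degree at most one give

$$\rho(\mu,1)=C+\sum_{Y,t}p(Y,t)\sum_k\sum_{x\in\mathcal X}\mu_{y_k}(x)\,\ell_{t,k}(g(x)).$$

This is the claimed identity for every single writer on $\mathcal X$. Averaging over $\Pi$ completes the proof. ∎

### A.6 Verification of Example 2

For predicted probabilities $u_0,u_1\in[0,1]$ of class 1, the semantic loss is $-\log(u_0u_1)$ if the conjunction is true and $-\log(1-u_0u_1)$ otherwise. The glyph $\mathsf p$ occurs only in false conjunctions, so its optimal prediction is 0.

Let $u$ and $w$ be the predictions for $\mathsf a$ and $\mathsf q$. Four times the risk is

$$-\tfrac{10}9\log u-\tfrac49\log(1-u^2)-\tfrac89\log\bigl(w(1-uw)\bigr).$$

The maximum of $w(1-uw)$ over $w\in[0,1]$ is $1-u$ for $u\le1/2$ and $1/(4u)$ for $u\ge1/2$. This maximum is continuously differentiable in $u$. After substituting it, the derivative of the displayed expression for $1/2\le u<1$ is

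$$\frac2u\Bigl(\frac{4}{9(1-u^2)}-\frac59\Bigr)\ge\frac2u\Bigl(\frac{16}{27}-\frac{15}{27}\Bigr)>0.$$

Every minimiser therefore has $u<1/2$. ∎

### A.7 Proof of Theorem 5

**Conditioning on carries.** Fix the lengths of $n_1,n_2,n_3$ and all carries of the addition, and pad the summands with zeros to the length of $n_3$. At each place value, the digits $(a,a',a'')$ satisfy

$$a+a'+\kappa=a''+b\kappa',\tag{8}$$

where $\kappa,\kappa'\in\{0,1\}$ are the fixed carries. Each digit ranges over $\{0\}$ if it is padding, over $\{1,\ldots,b-1\}$ if it leads a number with several digits, and over $\{0,\ldots,b-1\}$ otherwise. There are no other constraints. Under the uniform assumption, the triples at different places are therefore conditionally independent, and each is uniform on its solution set.

We claim that the number of solutions with a specified digit equal to $d$ is an affine function of $d$ on $M=\{2,\ldots,b-2\}$. By inclusion–exclusion, it suffices to treat digits that are either unrestricted or fixed to 0. If the specified digit is fixed to 0, the count on $M$ is zero. Otherwise there are three cases.

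- *Both other digits are unrestricted.* For $a=d$ or $a'=d$, the count is $b-d-\kappa$ when $\kappa'=0$ and $d+\kappa$ when $\kappa'=1$. For $a''=d$, the counts are $d+1-\kappa$ and $b-1-d+\kappa$.
- *Exactly one other digit is 0.* If that digit belongs to a summand, (8) has one solution when $\kappa'=0$ and none otherwise. If it is $a''$, there is one solution when $\kappa'=1$ and none otherwise. The count is constant on $M$.
- *Both other digits are 0.* Then $d+\kappa=b\kappa'$ or $\kappa=d+b\kappa'$, and both are impossible for $d\in M$.

This proves the claim. Let $v$ be any vector supported on $M$ with $\sum_dv_d=\sum_dd\,v_d=0$. Then every location $k$ satisfies

$$\mathbb E[\,v_{y_k}\mid\text{lengths and carries}\,]=0.\tag{9}$$

**(a)** By (9), all these vectors satisfy $A^\top v=0$. They form a space of dimension $\max(b-5,0)$, so the rank is at most $\min(b+2,7)$.

For the reverse inequality, regard the columns of $A$ as functions of the class, up to positive factors. Let $\delta_j$ be the indicator of class $j$, and extend the functions $1$ and $d$ on digits by zero on the two operators. Equations of length six have number lengths $(1,1,2)$. Those of length seven have $(2,1,2)$ or $(1,2,2)$. Direct counting gives the following columns, with locations numbered from 0.

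| Length | Location | Column |
|---|---|---|
| 5 | 1 and 3 | $\delta_+$ and $\delta_=$ |
| 5 | 0 and 4 | $b-d$ and $d+1$ |
| 6 | 4 | $\delta_1$ |
| 7 | 5 | $2b^2(1-\delta_0)-b(b-1)\delta_1$ |
| 7 | 0 | $b^2(1-\delta_0)-\tfrac12b(b-1)\delta_{b-1}+(b^2-b-d)$ |

Reading down the table, the column space contains $\delta_+,\delta_=,1,d,\delta_1,\delta_0$ and $\delta_{b-1}$. These span a space of dimension $2+\min(b,5)$. This determines the rank, and Corollary 1 gives the learnability statement.

**(b)** Let $v_3=v_5=1/2$ and $v_4=-1$, with all other entries zero. This vector satisfies (9) and has $\omega=3/2$. For the writers (5),

$$P_{X,t}(\mu^z)=p(t)\,2^{-m_t}\sum_{K\subseteq[m_t]}z^{|K|}\Bigl(\prod_{k\in K}x_k\Bigr)\,\mathbb E\Bigl[\prod_{k\in K}v_{y_k}\Bigm|\tau=t\Bigr].$$

We show that the expectation vanishes when $|K|$ is odd. Condition on the lengths and carries. If $K$ contains the location of an operator, the product is zero. Otherwise some place value contributes exactly one or exactly three locations to $K$.

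If it contributes one, the expectation is zero by (9) and the independence of places. If it contributes three, the product contains the factor $v_av_{a'}v_{a''}$. When $a,a'\in\{3,4,5\}$, equation (8) makes $a''$ congruent modulo $b$ to one of $6,\ldots,11$. For $b\ge9$, none of these residues is 3, 4 or 5, so the factor is always zero.

Thus $P_{X,t}(\mu^z)$ is even in $z$, and the writers $\mu^1$ and $\mu^{-1}$ generate the same data at every length. The averaging argument after (6), with $|\bar z|=1$, gives the floor $\omega/(2c)=3/(4(b+2))$. ∎
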